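\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,cite}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\W{\mathcal{W}}
\def\Oo{\mathbf{0}}
\def\x{\mathbf{x}}
\def\m{\mathbf{m}}
\def\f{\mathfrak{f}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{A Short Proof of the Best Worst-Case Accuracy\\
for Differentiating Noisy Sampled Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For uniformly sampled signals with known positive bounds on the noise and on the second derivative, Haimovich, Seeber, Aldana-L\'opez, and G\'omez-Guti\'errez computed the worst-case accuracy of a differentiator based on linear programming and showed that no causal differentiator does better. This paper gives a short, self-contained proof of their entire theorem. Every backward difference quotient bounds the derivative, and a division with remainder shows that, for zero measurements, every slope obeying all of these bounds is attained by an admissible signal. Optimality thus follows without knowing which quotient is the best one, and the case analysis of the original proof is not needed.
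\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{H}{ow} accurately the current derivative of a signal can be inferred from noisy measurements is a basic question in observer design. For a second derivative bounded by $L$ and noise bounded by $N$, it is closely tied to an extremal problem of Landau~\cite{Landau}; see~\cite{Balazard} for an exposition.

With continuous-time measurements, a difference quotient over a window of length $\tau$ errs by at most $L\tau/2+2N/\tau$. The smallest of these bounds, $2\sqrt{NL}$, cannot be improved by any causal differentiator~\cite[Prop.~3.1 and Thm.~4.1]{SH23}. Corresponding limits for higher derivatives are obtained in~\cite{SH26}. Sample-based differentiators that adapt to an unknown noise amplitude are studied in~\cite{SH23,ASHG}.

With sampled measurements and known $N$, the exact limit was found by Haimovich, Seeber, Aldana-L\'opez, and G\'omez-Guti\'errez~\cite[Thm.~1]{HSAG}, who showed that a pair of linear programs attains it. Theirs appears to be the only earlier proof. Most of its effort goes into the lower bound: the best window length is computed first, a worst-case signal is built around that length, and the signal is then checked against the constraints case by case.

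The present paper proves the same theorem by building the signal around its final slope instead. Dividing that slope by the largest slope change allowed in one sampling period yields a signal that is admissible by construction and has monotone samples. Only one inequality is then left to check, and it is one of the difference-quotient bounds, which all hold by assumption. The best window length plays no part in the optimality argument. The resulting worst-case signal and the summation behind the upper bound both occur in~\cite{HSAG}; what is new is the way in which the two bounds are shown to meet. No cited result is used in the proof.

\textbf{Notation:} $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. The derivative of $\f$ is written $\f^{(1)}$, the integer part of $a$ is $\lfloor a\rfloor$, and $\Oo$ is a zero vector. The symbols follow~\cite{HSAG}.

\section{Problem Statement and Formulation}
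\label{sec:problem}

\subsection{Signals and possible derivatives}

Fix $L,N,T>0$ and $k\in\N$, and let $t_j:=jT$. Call $\f:[0,\infty)\to\R$ \emph{admissible} if it is differentiable and $\f^{(1)}$ is Lipschitz with constant $L$. Call it \emph{consistent} with the measurements $\m=[m_0,\ldots,m_k]^T$ if $|\f(t_j)-m_j|\le N$ for $j=0,\ldots,k$. The derivative values that $\m$ leaves possible at time $t_k$ form the set
\begin{equation*}
  \F_k^1(\m):=\{\f^{(1)}(t_k): \f \text{ admissible, consistent with }\m\}.
\end{equation*}
Let $\M_k$ be the set of all $\m$ for which $\F_k^1(\m)$ is nonempty. The zero signal shows that $\Oo\in\M_k$.

\subsection{The linear programs}

Let $\C_k(\m)$ consist of all $\x=[f_0,\ldots,f_k,f_0^1,\ldots,f_k^1]^T$ in $\R^{2k+2}$ such that\footnote{These are inequalities (7)--(9) of~\cite{HSAG}. The matrix form printed there has $f_j+m_j$ in place of $f_j-m_j$. That sign replaces $\C_k(\m)$ by $-\C_k(\m)$ and changes none of the widths considered below.}
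\begin{align}
  |f_j-f_{j-1}-Tf_j^1| &\le LT^2/2, & j&=1,\ldots,k, \label{eq:taylor}\\
  |f_j^1-f_{j-1}^1| &\le LT, & j&=1,\ldots,k, \label{eq:lip}\\
  |f_j-m_j| &\le N, & j&=0,\ldots,k. \label{eq:noise}
\end{align}
The differentiator of~\cite{HSAG} outputs the midpoint of the two values
\begin{equation}
  \label{eq:lp}
  \overline f_k^1(\m):=\sup_{\x\in\C_k(\m)}f_k^1,\qquad
  \underline f_k^1(\m):=\inf_{\x\in\C_k(\m)}f_k^1 .
\end{equation}

If $\f$ is admissible and consistent with $\m$, then $f_j=\f(t_j)$ and $f_j^1=\f^{(1)}(t_j)$ satisfy \eqref{eq:lip} and \eqref{eq:noise} by definition. They also satisfy \eqref{eq:taylor}, as follows by integrating $|\f^{(1)}(t_j-s)-\f^{(1)}(t_j)|\le Ls$ over $s\in[0,T]$. Hence, for $\m\in\M_k$,
\begin{equation}
  \label{eq:incl}
  \F_k^1(\m)\subseteq\big[\underline f_k^1(\m),\overline f_k^1(\m)\big].
\end{equation}

\section{Main Result}
\label{sec:main}

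For $\m\in\M_k$, the accuracy certified by the linear programs and the best accuracy that the data permit are the widths
\begin{align*}
  w_k(\m)&:=\overline f_k^1(\m)-\underline f_k^1(\m),\\
  \W_k(\m)&:=\sup\F_k^1(\m)-\inf\F_k^1(\m).
\end{align*}
Their worst-case values, which depend on $L$, $N$, and $T$, are
\begin{equation*}
  \bar w_k:=\sup_{\m\in\M_k}w_k(\m),\qquad
  \bar\W_k:=\sup_{\m\in\M_k}\W_k(\m).
\end{equation*}

\begin{thm}[Haimovich et al.~\cite{HSAG}]
  \label{thm:main}
  Let $L,N,T>0$ and define
  \begin{gather*}
    h_o(\ell):=\frac{LT\ell}{2}+\frac{2N}{T\ell},\qquad
    c:=\frac{4N}{LT^2},\qquad Q:=\lfloor\sqrt c\rfloor,\\
    K:=\begin{cases} Q & \text{if } Q^2+Q\ge c,\\ Q+1 & \text{otherwise.}\end{cases}
  \end{gather*}
  Then, for every $k\in\N$:
  \begin{enumerate}[a)]
    \item $w_k(\Oo)=2h_o(\min\{k,K\})$;
    \item $w_k(\Oo)\ge w_{k+1}(\Oo)$;
    \item $w_k(\Oo)=\W_k(\Oo)$;
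    \item $w_k(\Oo)=\bar w_k=\bar\W_k$.
  \end{enumerate}
\end{thm}

A causal differentiator must return a single number for all signals consistent with $\m$, so its worst-case error at $t_k$ is at least $\bar\W_k/2$. By \eqref{eq:incl}, the midpoint of \eqref{eq:lp} errs by at most $\bar w_k/2$. Item~d) therefore expresses optimality, and item~a) gives the optimal error, which is constant from step $K$ on.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

All four widths $w_k(\Oo)$, $\W_k(\Oo)$, $\bar w_k$, and $\bar\W_k$ will be shown to equal $2H_k$, where
\begin{equation}
  \label{eq:H}
  H_k:=\min_{\ell\in\{1,\ldots,k\}}h_o(\ell).
\end{equation}
The minimum is evaluated only at the very end.

\subsection{Every window gives a bound}

\begin{lem}
  \label{lem:upper}
  If $\x\in\C_k(\m)$ and $\ell\in\{1,\ldots,k\}$, then
  \begin{equation*}
    \left|f_k^1-\frac{m_k-m_{k-\ell}}{\ell T}\right|\le h_o(\ell).
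  \end{equation*}
\end{lem}
\begin{IEEEproof}
For $0\le i<\ell$, \eqref{eq:lip} gives $|f_{k-i}^1-f_k^1|\le iLT$, and so \eqref{eq:taylor} gives
\begin{equation*}
  |f_{k-i}-f_{k-i-1}-Tf_k^1|\le\big(i+\tfrac12\big)LT^2 .
\end{equation*}
Summing over $i$ yields $|f_k-f_{k-\ell}-\ell Tf_k^1|\le LT^2\ell^2/2$. By \eqref{eq:noise}, replacing $f_k-f_{k-\ell}$ with $m_k-m_{k-\ell}$ adds at most $2N$ to this bound. Now divide by $\ell T$.
\end{IEEEproof}

\subsection{Every slope within these bounds is attained}

\begin{lem}
  \label{lem:lower}
  If $|v|\le H_k$, then $v\in\F_k^1(\Oo)$.
\end{lem}
\begin{IEEEproof}
Since $\f$ may be replaced by $-\f$, assume $v\ge0$. Divide $v$ by $LT$ with remainder,
\begin{equation*}
  v=nLT+r,\qquad n\in\N_0,\quad |r|\le LT/2,
\end{equation*}
and let $v_0,v_1,\ldots$ be the sequence that descends from $v$ to $r$ in $n$ steps and then alternates:
\begin{equation*}
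  v,\ \ v-LT,\ \ \ldots,\ \ v-nLT=r,\ \ -r,\ \ r,\ \ -r,\ \ \ldots
\end{equation*}
Define $\f$ by requiring that $\f(t_k)=N$, that $\f^{(1)}(t_{k-i})=v_i$ for $i=0,\ldots,k$, and that $\f^{(1)}$ be affine on each $[t_{j-1},t_j]$ and constant on $[t_k,\infty)$. Consecutive terms of the sequence differ by at most $LT$, so $\f$ is admissible.

The trapezoidal rule is exact for affine functions, so that
\begin{equation*}
  \f(t_{k-i})-\f(t_{k-i-1})=\tfrac T2(v_i+v_{i+1}),\qquad 0\le i<k.
\end{equation*}
Here $v_i+v_{i+1}\ge 2r+LT\ge0$ for $i<n$, and $v_i+v_{i+1}=0$ for $i\ge n$. Thus $\f(t_0)\le\cdots\le\f(t_k)=N$ and, with $\ell:=\min\{n,k\}$,
\begin{align}
  N-\f(t_0)&=T\sum_{i=0}^{\ell-1}\Big(v-\big(i+\tfrac12\big)LT\Big)\notag\\
  &=\ell Tv-\tfrac12LT^2\ell^2\le 2N. \label{eq:rise}
\end{align}
The last inequality is trivial if $\ell=0$, and otherwise it is the assumption $v\le h_o(\ell)$ multiplied by $\ell T$. All samples $\f(t_0),\ldots,\f(t_k)$ therefore lie in $[-N,N]$. So $\f$ is consistent with $\Oo$, and $\f^{(1)}(t_k)=v$.
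\end{IEEEproof}

\subsection{Combining the bounds}

Lemma~\ref{lem:lower} gives $\W_k(\Oo)\ge2H_k$. Inclusion \eqref{eq:incl} and Lemma~\ref{lem:upper} give $\W_k(\m)\le w_k(\m)\le2H_k$ for every $\m\in\M_k$. Both $\W_k$ and $w_k$ thus have the maximum value $2H_k$ and attain it at $\m=\Oo$. This proves c) and d). Item~b) follows because $H_{k+1}\le H_k$ by \eqref{eq:H}.

For a), note that
\begin{equation*}
  h_o(\ell+1)-h_o(\ell)=\frac{LT}{2}\left(1-\frac{c}{\ell(\ell+1)}\right).
\end{equation*}
Since $c>0$ and $(Q-1)Q<c<(Q+1)(Q+2)$, the number $K$ is the least $\ell\in\N$ with $\ell(\ell+1)\ge c$. Hence, on $\N$, $h_o$ decreases up to $K$ and is nondecreasing from $K$ on, so that $H_k=h_o(\min\{k,K\})$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{rem}
  Let $\underline k=\min\{k,K\}$. Lemma~\ref{lem:upper}, applied to the samples of the true signal, shows that the quotient $(m_k-m_{k-\underline k})/(\underline kT)$ also attains the optimal worst-case error $H_k$. This is the sampled counterpart of~\cite[Thm.~4.1]{SH23}. Moreover, the proof of that lemma with $\ell=\underline k$ involves only the last $\underline k+1$ samples. Discarding older ones from the linear programs, as in~\cite[Algorithm~1]{HSAG}, therefore preserves the optimal worst-case error.
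\end{rem}

\section{Comparisons}
\label{sec:comparisons}

\subsection{The original proof}

The proof in~\cite[Sec.~IV]{HSAG} uses a reduction to $N=T=1$ and four lemmas, the first two of which comprise nine assertions. Two of its ingredients reappear above. Lemma~\ref{lem:upper} is the summation of~\cite[Lem.~3]{HSAG}, and for $v=H_k$ the signal of Lemma~\ref{lem:lower} agrees on $[0,t_k]$ with the one constructed there. The expression \eqref{eq:H} also appears in~\cite[Lem.~1]{HSAG}, where it serves to prove item~b).

The main difference is the choice of the junction between the parabolic part of the signal and its oscillating part. In~\cite{HSAG}, the junction is placed $\min\{k,K\}$ steps before $t_k$, so the constraints have to be derived from the two-branch formula for $K$. Here, it is placed where the slope has become small, and there is no need to know how $n$ relates to $K$. This removes the following steps.
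\begin{itemize}
  \item The slope at the junction is bounded in \cite[Lem.~2c)]{HSAG} by a separate estimate for each branch of $K$. Here, that bound is $|r|\le LT/2$, which holds by the choice of $r$.
  \item The samples are bounded in \cite[Lem.~2d)]{HSAG} by derivative estimates for $k>K$ and for $k\le K$, followed by an argument by contradiction. Here, they are monotone by construction, and \eqref{eq:rise} restates the hypothesis.
  \item The continuity and curvature checks in \cite[Lem.~2a), b), e)]{HSAG} reduce to $|v_i-v_{i+1}|\le LT$, because the derivative is prescribed and then integrated.
\end{itemize}
In addition, no rescaling is used, and keeping $\m$ in Lemma~\ref{lem:upper} makes the affine change of measurements in~\cite[Lem.~4]{HSAG} unnecessary.

\subsection{The continuous-time argument}

Lemma~\ref{lem:upper} is the analogue, for the constraints \eqref{eq:taylor}--\eqref{eq:noise}, of Landau's estimate; see~\cite[Prop.~4]{Balazard} and~\cite[Lem.~4.3]{SH23}. The use of two opposite signals that produce zero data is standard in optimal recovery~\cite{MR} and also underlies~\cite[Prop.~3.1]{SH23} and~\cite[Lem.~4.7]{SH26}. Those continuous-time lower bounds do not yield Theorem~\ref{thm:main}, however. Their signals stay in $[-N,N]$ between the samples too, and on long intervals they reach only the slope $2\sqrt{NL}$. By the inequality of arithmetic and geometric means, this is strictly less than $h_o(K)$ unless $\sqrt c$ is an integer. Landau's parabola, continued by a constant, is the case $r=0$ of Lemma~\ref{lem:lower}.

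\section{Conclusion}
\label{sec:conclusion}

All items of the optimality theorem of~\cite{HSAG} were derived, for arbitrary positive $L$, $N$, $T$ and every step $k\ge1$, from a telescoping sum and a division with remainder. The argument shows why the linear programs lose nothing in the worst case: they imply every difference-quotient bound, and for zero measurements these bounds are the only restrictions on the derivative.

\begin{thebibliography}{9}

\bibitem{Landau}
E.~Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen,'' \emph{Proc. London Math. Soc. (2)}, vol.~13, pp.~43--49, 1914.

\bibitem{Balazard}
M.~Balazard, ``Autour d'un probl\`eme extr\'emal \'etudi\'e par Edmund Landau,'' arXiv:2005.09318, 2020.

\bibitem{SH23}
R.~Seeber and H.~Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' \emph{Automatica}, vol.~148, 2023. Statement numbers refer to arXiv:2111.12638.

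\bibitem{SH26}
R.~Seeber and H.~Haimovich, ``Deterministically optimal robust exact differentiators of arbitrary order,'' arXiv:2609.15564, 2026.

\bibitem{ASHG}
R.~Aldana-L\'opez, R.~Seeber, H.~Haimovich, and D.~G\'omez-Guti\'errez, ``Optimal robust exact first-order differentiators with Lipschitz-continuous output,'' \emph{IEEE Trans. Autom. Control}, doi:10.1109/TAC.2025.3555481; arXiv:2404.05863.

\bibitem{HSAG}
H.~Haimovich, R.~Seeber, R.~Aldana-L\'opez, and D.~G\'omez-Guti\'errez, ``Differentiator for noisy sampled signals with best worst-case accuracy,'' \emph{IEEE Control Syst. Lett.}, doi:10.1109/LCSYS.2021.3087542; arXiv:2106.05320, 2021.

\bibitem{MR}
C.~A. Micchelli and T.~J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}, pp.~1--54, Plenum, 1977.

\end{thebibliography}
\end{document}
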